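# How Much Fusion Can Dantzig-Type Multiple Quantile Regression Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dantzig-type multiple quantile regression minimizes an $\ell_1$ penalty plus $\lambda$ times a fused penalty, subject to a loss constraint at each of $K$ quantile levels. Its existing theory requires $\lambda<1/2$. We determine its largest error over the levels for every $\lambda$ and every sparse coefficient path, up to constant factors and the usual rate $\varepsilon=(s\log p/n)^{1/2}$. The answer is the fixed point of a deterministic problem involving only the true path. Its worst-case order is $\min\{\lambda\varepsilon,(\lambda\varepsilon/K)^{2/3},1\}$. Hence the rate $\varepsilon$ holds uniformly if and only if $\lambda=O(1+K\varepsilon^{1/2})$. Beyond this range the estimator can fit noise in order to flatten the path, and it then selects many irrelevant variables.

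*Key words:* Fused lasso; high dimensional data; quantile regression; total variation; tuning parameter.

## 1 Introduction

Quantile regression coefficients at neighboring levels tend to be similar. Jiang, Bondell & Wang (2014) exploited this through a fused penalty in fixed dimension. Park, He & Zhou (2017) proposed a high dimensional method that minimizes the penalty under a separate goodness-of-fit constraint at each level. They obtained, at all levels simultaneously, the rate $\varepsilon$ that Belloni & Chernozhukov (2011) established for unfused estimators.

With unit weights, the analysis of Park, He & Zhou needs $\lambda<1/2$, and its constant grows like $(1-2\lambda)^{-2}$. This is restrictive on a fine grid. For a fixed smooth path, the $\ell_1$ penalty grows linearly in $K$ while the fused penalty stays bounded. We therefore ask what happens when $\lambda$ is larger.

We show that nothing changes at $1/2$, and we locate the true threshold. Theorem 1 gives matching upper and lower bounds for each individual coefficient path. Theorems 2 and 3 give the worst-case order. Within the admissible range, the spurious variation of the estimate can be bounded independently of $K$. Theorem 4 shows that the constrained estimator tolerates a degree of fusion that its usual penalized counterpart does not. The supports may change from level to level, and no minimal signal strength is assumed.

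Pointwise results for the fused lasso are available for scalar sequences (Zhang & Chatterjee (2023); Ghoshal & Chatterjee (2026)), where there is no high dimensional design. For multitask regression, Li & Li (2026) obtain minimax rates in Frobenius norm for a penalized fusion estimator at a prescribed tuning level. To our knowledge, two-sided bounds on the largest levelwise error, valid for all $\lambda$, are new.

Several ideas come from elsewhere. Minimal variation within a tube underlies the taut string (Davies & Kovac (2001)). Chatterjee (2014) characterized the error of constrained least squares through a deterministic variational problem. Our interpolation event is a form of the quotient property used by Wojtaszczyk (2010). Berk, Plan & Yilmaz (2020) showed that constrained and penalized lasso programs can differ in their sensitivity to tuning.

Section 2 defines the estimator, Sections 3 and 4 state the results, and the Appendix contains all proofs.

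## 2 Model and Method

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ $(i=1,\dots,n)$ be independent copies of $(x,y)$, and let $X$ have rows $x_i^T$. Fix $\alpha\in(0,1/2)$. For $K\ge2$, put
$$\tau_k=\alpha+(k-1)h,\qquad h=(1-2\alpha)/(K-1)\qquad(k=1,\dots,K).$$
The conditional $\tau_k$th quantile of $y$ is $x^T\beta_k$, and the support $T_k$ of $\beta_k$ has at most $s$ elements. An intercept is treated as one of the coordinates.

A *path* is a sequence $b=(b_1,\dots,b_K)$ in $\mathbb R^p$. Write $\Delta b_k=b_k-b_{k-1}$ and
$$V(b)=\sum_{k=2}^K\|\Delta b_k\|_1,\qquad F(b)=\sum_{k=1}^K\|b_k\|_1+\lambda V(b).$$
Let $B_k$ be the support of $\Delta\beta_k$, so $|B_k|\le2s$. Let $\rho_\tau(t)=t\{\tau-I(t\le0)\}$ and $Q_k(v)=n^{-1}\sum_i\rho_{\tau_k}(y_i-x_i^Tv)$. The estimator $\hat\beta$ is any solution of the linear program
$$\text{minimize }F(b)\quad\text{subject to}\quad Q_k(b_k)\le r_k\quad(k=1,\dots,K).\tag{2.1}$$
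The bounds $r_k$ may depend on the data. We study
$$e=\max_k\|\hat\beta_k-\beta_k\|_2 .$$

Put $\nu=(\log p/n)^{1/2}$ and $\varepsilon=s^{1/2}\nu$. Throughout, $p\ge n\vee K$, and $\varepsilon$ is at most a sufficiently small constant.

## 3 The Error at Every Value of $\lambda$

**Condition 1.** The conditional density $f(\cdot\mid x)$ of $y$ is bounded by $\bar f$ and is Lipschitz with constant $\bar f'$. Also $f(x^T\beta_k\mid x)\ge\underline f>0$ for all $k$.

**Condition 2.** For some $\kappa>0$ and all $d\in\mathbb R^p$, $E(x^Td)^2\ge\kappa\|d\|_2^2$, and $x^Td$ has sub-Gaussian norm at most $\|d\|_2/\kappa$.

For constants $A_1$ and $A_2$, define the events
$$\mathcal E=\{Q_k(\beta_k)\le r_k\le Q_k(\beta_k)+A_1\varepsilon^2\text{ for all }k\},$$
$$\mathcal G=\{\text{every }\xi\in[-1,1]^n\text{ equals }Xg\text{ for some }g\text{ with }\|g\|_1\le A_2/\nu\}.$$
The first is the calibration event of Park, He & Zhou. The second says that the design is rich enough to fit noise. Subsection 6.1 gives settings in which both have probability tending to one. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\alpha$, $A_1$, $A_2$ and the constants in the conditions.

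Let $J\subset\{1,\dots,K\}$ be a nonempty interval. Let $\partial J$ be the list containing $\min J$ if $\min J>1$, and $\max J$ if $\max J<K$. A single level may appear twice in this list. Put $\omega_J=|J|+\lambda|\partial J|$ and
$$W_J(R)=\min\{F(b):\ b_k=0\ (k\notin J),\ \|b_k-\beta_k\|_2\le R\ (k\in J)\}.$$
Define
$$\psi(R)=\nu\max_J\frac{W_J(R)-W_J(2R)}{R\,\omega_J},\qquad R_\lambda=\sup\{R>0:\psi(R)\ge R\},\tag{3.1}$$
with $\sup\emptyset=0$. Each $W_J$ is convex and nonincreasing, so $\psi$ is nonincreasing. The radius $R_\lambda$ depends only on $\beta$, $\lambda$ and $\nu$.

**Theorem 1.** *Assume Conditions 1 and 2, and fix $\lambda\ge0$. On $\mathcal E\cap\mathcal G$, outside an event of probability at most $2/p$, every solution of (2.1) satisfies*
$$e\wedge1\le C(\varepsilon+R_\lambda),\qquad R_\lambda\wedge1\le C(\varepsilon+e).$$
*For the second inequality, $\mathcal E$ may be replaced by the event that $r_k\ge Q_k(\beta_k)$ for all $k$.*

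Thus $\varepsilon+e$ and $\varepsilon+R_\lambda$ have the same order whenever either is small.

The fixed point has a simple interpretation. Moving a distance $R$ from the truth raises each loss by about $R^2$. On $\mathcal G$, a single vector of $\ell_1$ norm about $R^2/\nu$ cancels this increase at all levels by fitting noise. Adding that vector on $J$ raises $F$ by at most about $\omega_JR^2/\nu$. The estimator drifts from the truth until this cost matches the saving $W_J(R)-W_J(2R)$.

## 4 The Admissible Range of $\lambda$

### 4.1 Upper Bounds

Let
$$\Psi_\lambda=\min\{\lambda\varepsilon,\ (\lambda\varepsilon/K)^{2/3},\ 1\}.$$
We also consider the weighted objective
$$F(b)=\sum_{k,j}w_{kj}|b_{kj}|+\lambda\sum_{k\ge2,\,j}v_{kj}|\Delta b_{kj}|,\tag{4.1}$$
where all weights lie in $[0,1]$, $w_{kj}=1$ for $j\notin T_k$, and $v_{kj}=1$ for $j\notin B_k$. The weights may depend on the data. The SCAD weights of Park, He & Zhou have this form when the initial estimate is accurate enough.

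**Theorem 2.** *Assume Conditions 1 and 2. On $\mathcal E$, outside an event of probability at most $1/p$, the following hold simultaneously for all $\lambda\ge0$ and all solutions.*

1. *$e\wedge1\le C(\varepsilon+\Psi_\lambda)$.*
2. *If each coordinate of $\beta_k$ is monotone in $k$, then $e\wedge1\le C(1+\lambda/K)\varepsilon$.*
3. *For the weighted objective (4.1), $e\wedge1\le C(1+\lambda)\varepsilon$.*

Theorem 2 does not use $\mathcal G$. Part 2 covers linear location-scale models. Part 1 permits enough fusion to control the variation that the estimate shows where the true coefficients do not vary.

**Corollary 1.** *In the setting of Theorem 2, take unit weights and $\lambda=1+K\varepsilon^{1/2}$. Then $e\le C\varepsilon$ and*
$$\sum_{k=2}^K\|(\Delta\hat\beta_k)_{B_k^c}\|_1\le Cs^{1/2}\min(K\varepsilon,\varepsilon^{1/2}).$$

With unit weights, the corresponding bound of Park, He & Zhou is at best of order $s^{1/2}K\varepsilon$, which diverges as the grid is refined.

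### 4.2 A Matching Lower Bound

**Theorem 3.** *Fix $\gamma\in(0,1)$, on which the constants may also depend. Suppose that $s\ge2$, $n\le p^{1-\gamma}$, and $\Psi_\lambda\ge C_0\varepsilon$ for a sufficiently large constant $C_0$. There is a model with linear conditional quantiles at every $\tau\in(0,1)$, satisfying Conditions 1 and 2 with constants depending only on $\alpha$, for which the following hold outside an event of probability at most $Cp^{-\gamma}$.*

1. *If $r_k\ge Q_k(\beta_k)$ for all $k$, then every solution of (2.1) has $e\ge c\Psi_\lambda$.*
2. *On $\mathcal E$, every solution has, at some level $k$, at least $cs(\Psi_\lambda/\varepsilon)^2$ nonzero coordinates outside $T_k$.*

Suppose now that $s\ge2$, $n\le p^{1-\gamma}$, $\varepsilon\to0$, and the $r_k$ are calibrated so that $\mathrm{pr}(\mathcal E)\to1$. Consider the class of models satisfying Conditions 1 and 2, with constants that admit the models of Theorem 3. Theorems 2 and 3 show that
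$$e=O_p(\varepsilon)\text{ uniformly}\iff\lambda=O\{1+K(s\log p/n)^{1/4}\},$$
$$e=o_p(1)\text{ uniformly}\iff\lambda=o(K/\varepsilon).$$
No choice of the $r_k$ that keeps the truth feasible can enlarge these ranges. This includes the oracle choice $r_k=Q_k(\beta_k)$.

### 4.3 Comparison with the Penalized Form

Duality turns (2.1) into a penalized problem with data-dependent multipliers for the $K$ losses. The usual penalized estimator instead takes equal multipliers:
$$\check\beta\in\arg\min_b\Big\{\sum_kQ_k(b_k)+A_3\nu F(b)\Big\}.$$
Here $A_3$ is any sufficiently large fixed constant.

**Theorem 4.** *Let $s\ge2$ and $\lambda=K\ge\varepsilon^{-1/2}$, and let the constants depend also on $A_3$. There is a location-scale model satisfying Conditions 1 and 2 in which, outside an event of probability at most $1/p$,*
$$\max_k\|\check\beta_k-\beta_k\|_2\ge c\varepsilon^{1/2},\qquad\text{while }e\le C\varepsilon\text{ on }\mathcal E .$$

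## 5 Discussion

The loss of accuracy at large $\lambda$ comes from overfitting that the loss constraints allow, and it can be prevented. Let $\tilde\beta_k$ be the initial estimate of Subsection 6.1, and add the linear constraints $\|b_k-\tilde\beta_k\|_1\le Cs\nu$ to (2.1). With high probability the truth remains feasible, and (6.3) below gives $e\le C\varepsilon$ for every $\lambda$.

Our results hold up to constants, and the two-sided statements concern unit weights and a nonrandom $\lambda$. We use a random sub-Gaussian design, whereas Park, He & Zhou use a fixed design under restricted eigenvalue and nonlinearity conditions. Parts 2 and 3 of Theorem 2 apply to any design for which (6.2) holds.

## 6 Appendix

### 6.1 Discussion of the Events in Section 3

*The event $\mathcal E$.* Put $D_k(d)=Q_k(\beta_k+d)-Q_k(\beta_k)$. Let $\tilde\beta_k=\beta_k+d$ minimize $Q_k(v)+A_3\nu\|v\|_1$. We have
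$$\|\beta_k+d\|_1-\|\beta_k\|_1\ge\|d\|_1-2s^{1/2}\|d\|_2.$$
For large $A_3$, Lemma 1 below therefore gives, with probability at least $1-1/p$ and for all $k$,
$$c(\|d\|_2^2\wedge\|d\|_2)+A_3\nu\|d\|_1/2\le2A_3\varepsilon\|d\|_2+C\nu^2 .$$
Hence $\|d\|_2\le C\varepsilon$ and $\|d\|_1\le Cs\nu$. Lemma 1 and optimality then give $|D_k(d)|\le C\varepsilon^2$. So $r_k=Q_k(\tilde\beta_k)+\Lambda\varepsilon^2$ satisfies $\mathcal E$ for a large constant $\Lambda$, with $A_1=2\Lambda$. Park, He & Zhou use this rule with $s$ replaced by the size of the initial model.

*The event $\mathcal G$.* Suppose that $n\le p^{1-\gamma}$ and that at least $p/2$ columns of $X$ form a standard Gaussian matrix $Z$. We recall the standard argument.

Put $t=(\gamma\log p/2)^{1/2}$. For large $p$, $\mathrm{pr}\{|N(0,1)|>t\}\ge p^{-\gamma/2}$. Each unit vector $a$ therefore satisfies
$$\mathrm{pr}(\|Z^Ta\|_\infty\le t)\le\exp(-p^{1-\gamma/2}/2).$$
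The unit sphere has a $1/p$-net with at most $(3p)^n$ points. By Markov's inequality, all columns of $Z$ have Euclidean norm at most $p$, with probability at least $1-n/p$.

Thus, with probability at least $1-Cp^{-\gamma}$, $\|Z^Ta\|_\infty\ge t-1$ for every unit vector $a$. By comparison of support functions, the image under $Z$ of the unit $\ell_1$ ball then contains the Euclidean ball of radius $t-1$. Since $\|\xi\|_2\le n^{1/2}$, this gives $\mathcal G$ with $A_2$ depending only on $\gamma$.

### 6.2 Lemmas and Proofs

Write $\delta_k=\hat\beta_k-\beta_k$, $N_k=\|\delta_k\|_1$ and $M=\max_kN_k$. The path $b1_J$ equals $b$ on $J$ and zero elsewhere.

**Lemma 1.** *Under Conditions 1 and 2, with probability at least $1-1/p$, for all $k$,*
$$D_k(d)\le C\|d\|_2^2+C\nu(\|d\|_1+\nu)\qquad(\|d\|_1\le p),\tag{6.1}$$
$$D_k(d)\ge c(\|d\|_2^2\wedge\|d\|_2)-C\nu(\|d\|_1+\nu)\qquad(d\in\mathbb R^p).\tag{6.2}$$

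Lemma 1 adapts the arguments of Belloni & Chernozhukov (2011) so that no cone restriction is needed. On $\mathcal E$ it implies
$$e^2\wedge e\le C(\varepsilon^2+\nu M).\tag{6.3}$$

*Proof.* Knight's identity gives
$$ED_k(d)=E\int_0^{x^Td}\!\int_0^zf(x^T\beta_k+u\mid x)\,du\,dz .$$
This is at most $C\|d\|_2^2$. The density is at least $\underline f/2$ within distance $\underline f/(2\bar f')$ of $x^T\beta_k$, so $ED_k(d)\ge cE(|x^Td|^2\wedge|x^Td|)$. The Paley–Zygmund inequality gives $\mathrm{pr}\{(x^Td)^2\ge\kappa\|d\|_2^2/2\}\ge c$. Therefore $ED_k(d)\ge c(\|d\|_2^2\wedge\|d\|_2)$.

Let $Z_k(t)=\sup_{\|d\|_1\le t}|D_k(d)-ED_k(d)|$, and let $\sigma_i$ be independent random signs. Symmetrization and contraction (Ledoux & Talagrand (1991), Theorem 4.12) give, for $a>0$,
$$E\exp\{aZ_k(t)\}\le E\exp\Big(4at\Big\|n^{-1}\sum_i\sigma_ix_i\Big\|_\infty\Big)\le2p\exp(Ca^2t^2/n).$$
So $\mathrm{pr}\{Z_k(t)>Ct\nu\}\le p^{-3}$. Take a union over $k$ and the at most $p$ values $t=2^j\nu\le2p$, $j\ge0$. This proves (6.1), and (6.2) for $\|d\|_1\le p$.

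If $\|d\|_1>p$, put $a=p/\|d\|_1$. Then $\|ad\|_2\ge1$, and convexity gives
$$D_k(d)\ge D_k(ad)/a\ge c\|d\|_2-2C\nu\|d\|_1.\qquad\square$$

For each $J$ and $R$, fix a nonrandom path $b^{J,R}$ attaining $W_J(R)$. Let $\mathcal R=\{2^j\varepsilon:j\ge0\}\cap(0,c_1]$, where $c_1$ is chosen in the next lemma.

**Lemma 2.** *Under Conditions 1 and 2, there are constants $C_1$ and $c_1$ with the following property. On $\mathcal G$, outside an event of probability at most $1/p$, some $g$ with $\|g\|_1\le A_2/\nu$ satisfies*
$$Q_k(b^{J,R}_k+C_1R^2g)\le Q_k(\beta_k)\qquad\text{for all }J,\ k\in J,\ R\in\mathcal R .$$

Lemma 2 says that one direction restores feasibility at every level.

*Proof.* Let $U_i$ be the conditional distribution function of $y$ given $x_i$, evaluated at $y_i$. It is uniform on $(0,1)$ and independent of $x_i$. Put $\xi_i=2U_i-1$. On $\mathcal G$, choose $g$ with $Xg=\xi$ and $\|g\|_1\le A_2/\nu$.

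Fix $J,k,R$ and take $c_1=1/C_1$ with $C_1\ge1$. Put
$$d=b_k^{J,R}-\beta_k,\quad a=C_1R^2\le R,\quad\eta_i=y_i-x_i^T\beta_k,\quad t_i=x_i^Td+a\xi_i.$$
On $\mathcal G$, the loss difference in the lemma is the average of the variables $\rho_{\tau_k}(\eta_i-t_i)-\rho_{\tau_k}(\eta_i)$. These variables are independent and are defined without reference to $g$. By Knight's identity, each is at most
$$-t_i\{\tau_k-I(U_i\le\tau_k)\}+|t_i|I(|\eta_i|\le|t_i|).$$
The first term has mean $-a\tau_k(1-\tau_k)$. Since $|t_i|\le|x_i^Td|+a$, the second has mean at most $2\bar fE(|x^Td|+a)^2\le CR^2$.

The variables are bounded in absolute value by $|t_i|$, so their sub-Gaussian norms are at most $CR$. With probability at least $1-p^{-5}$, their average is therefore at most
$$-C_1\alpha(1-\alpha)R^2+CR^2+CR\nu .$$
Here $C$ does not depend on $C_1$, and $\nu\le R$. The bound is negative for large $C_1$. There are at most $p^4$ triples $(J,k,R)$, which completes the proof. $\square$

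**Lemma 3.** *Let $b$ vanish outside $J$, with $\|b_k-\beta_k\|_2\le R$ on $J$. Suppose that $u\in\mathbb R^p$ satisfies $Q_k(b_k+u)\le r_k$ for all $k\in J$. Then*
$$F(\hat\beta1_J)\le F(b)+2\lambda\sum_{k\in\partial J}N_k+\omega_J(2s^{1/2}R+\|u\|_1).$$
*The same holds for the objective (4.1).*

Park, He & Zhou replace the estimate by the truth at one level. Lemma 3 replaces it by any feasible path on an interval.

*Proof.* Let $F_J$ be the sum of the terms of $F$ that involve only levels in $J$. Replacing $\hat\beta_k$ by $b_k+u$ on $J$ preserves feasibility. Optimality and the triangle inequality give
$$F_J(\hat\beta)\le F_J(b)+\omega_J\|u\|_1+\lambda\sum_{k\in\partial J}\|b_k-\hat\beta_k\|_1.$$
Also $F(\hat\beta1_J)=F_J(\hat\beta)+\lambda\sum_{k\in\partial J}\|\hat\beta_k\|_1$, and likewise for $b$. Finally,
$$\|b_k-\hat\beta_k\|_1+\|\hat\beta_k\|_1-\|b_k\|_1\le2N_k+\|b_k-\beta_k\|_1+\|\beta_k\|_1-\|b_k\|_1\le2N_k+2s^{1/2}R.$$
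The last step holds because the coordinates outside $T_k$ cancel. For (4.1), the boundary norms carry weights that are at most one, and the same inequalities apply. $\square$

**Lemma 4.** *If $M>160s^{1/2}e$, then some interval $J$ satisfies*
$$F(\hat\beta1_J)\ge W_J(8e)+2\lambda\sum_{k\in\partial J}N_k+\omega_JM/328 .$$
*For the objective (4.1), with $W_J$ defined accordingly, this holds after subtracting $C(1+\lambda)\omega_Js^{1/2}e$ from the right side.*

Lemma 4 removes the restriction on $\lambda$. It finds an interval on which soft thresholding recovers the entire boundary cost in Lemma 3.

*Proof.* For numbers $a_l\ge0$, an interval $I$, and $k\in I$,
$$\sum_{l\in I}a_l+\lambda\sum_{l-1,l\in I}|a_l-a_{l-1}|\ge\min(|I|,1+\lambda)\,a_k.\tag{6.4}$$
Indeed, with $a_*=\min_Ia_l$, the left side is at least $|I|a_*+(1+\lambda)(a_k-a_*)$.

Let $m=\lceil1+\lambda\rceil$, and choose $k_0$ with $N_{k_0}=M$. Let $J_0$ be the largest interval containing $k_0$ on which $N_k>M/8$. We choose $J$ and mark some of its levels as follows.

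* *Long case, $|J_0|\ge40m$.* Let $J\subset J_0$ consist of 40 consecutive blocks of length $m$. Mark one level in each block.
* *Short case, $|J_0|<40m$.* Let $J$ be $J_0$ extended by one level on each side where possible, and mark $k_0$. Then $N_k\le M/8$ for $k\in\partial J$.

In both cases $\omega_J\le40m+1+2\lambda\le82(1+\lambda)$.

Let $t_j$ be the maximum of $|\delta_{kj}|$ over the marked levels. Then $\|t\|_2\le40^{1/2}e\le7e$. Form the path $z$ by clipping coordinate $j$ of $\hat\beta1_J$ to $[-t_j,t_j]$ at every level. Clipping and its complement, soft thresholding, are nondecreasing maps that fix zero. Hence
$$F(\hat\beta1_J)=F(\hat\beta1_J-z)+F(z)\ge W_J(8e)+F(z),\tag{6.5}$$
where we used that $\hat\beta1_J-z$ vanishes outside $J$ and is within $8e$ of $\beta$ on $J$.

At a marked level, $z_{kj}=\delta_{kj}$ for $j\notin T_k$. Therefore
$$\|z_k\|_1\ge N_k-s^{1/2}e\ge N_k-M/160 .$$
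We now bound $S=F(z)-2\lambda\sum_{k\in\partial J}N_k$ from below, using $a_l=\|z_l\|_1$ and $|a_l-a_{l-1}|\le\|\Delta z_l\|_1$.

* In the long case, (6.4) on each block gives
$$S\ge40(1+\lambda)(M/8-M/160)-4\lambda M\ge(1+\lambda)M/4.$$
* In the short case with $\partial J$ nonempty, $z$ vanishes at some level. So
$$S\ge(1+\lambda)(M-M/160)-\lambda M/2\ge(1+\lambda)M/4.$$
* In the short case with $\partial J$ empty, $\omega_J=K$. Then (6.4) gives $S\ge\min(K,1+\lambda)M/4$.

In every case $S\ge\omega_JM/328$.

For (4.1), relation (6.5) is unchanged. The weights differ from one only on $T_k$ and $B_k$, and $\|z_k\|_2\le7e$. They therefore lower $F(z)$ by at most $7|J|s^{1/2}e+14\lambda(|J|+1)(2s)^{1/2}e$. $\square$

**Lemma 5.** *Assume Conditions 1 and 2. If $\|b_k-\beta_k\|_2\le R$ on $J$, then*
$$\sum_{k-1,k\in J}\{\|\Delta\beta_k\|_1-\|(\Delta b_k)_{B_k}\|_1\}\le Cs^{1/2}\min\{|J|R,\ R+|J|R^{1/2}/K\}.$$

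Lemma 5 limits the variation that can be removed within a tube. Its square root produces the exponent $2/3$.

*Proof.* Put $d=b-\beta$, and assume $R>0$. Each summand is at most $\|(\Delta d_k)_{B_k}\|_1\le2(2s)^{1/2}R$. This proves the first bound, and also the second when $K$ is bounded. We may thus assume $h\le\underline f^2/(4\bar f')$.

The density is at least $\underline f/2$ within distance $\underline f/(2\bar f')$ of each grid quantile. Adjacent quantiles therefore differ by at most $2h/\underline f$. For $1<k<K$, each of the two spacings $a=x^T\Delta\beta_k$ and $a=x^T\Delta\beta_{k+1}$ satisfies
$$|h-f(x^T\beta_k\mid x)a|\le\bar f'a^2/2.$$
So the two spacings differ by at most $Ch^2$. By Condition 2, $\|\Delta\beta_{k+1}-\Delta\beta_k\|_2\le Ch^2$.

For $t>0$, let $\sigma_k$ be $\Delta\beta_k/t$ clipped coordinatewise to $[-1,1]$. It is supported on $B_k$, and
$$\|\sigma_{k+1}-\sigma_k\|_2\le Ch^2/t,\qquad\|(\Delta b_k)_{B_k}\|_1\ge\sigma_k^T\Delta b_k\ge\|\Delta\beta_k\|_1-2st+\sigma_k^T\Delta d_k .$$
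Summation by parts gives
$$\Big|\sum_{k-1,k\in J}\sigma_k^T\Delta d_k\Big|\le2(2s)^{1/2}R+C|J|h^2R/t.$$
Take $t=h(R/s)^{1/2}$ and use $h\le2/K$. $\square$

### 6.3 Proofs of Theorems

Put $H(R,R')=\nu\max_J\{W_J(R)-W_J(R')\}_+/\omega_J$. Since each $W_J$ is convex and nonincreasing,
$$H(R,R')\le R'\psi(R)\qquad(R>0,\ R'\ge0).\tag{6.6}$$

Suppose that the truth is feasible. Apply Lemma 3 to the interval of Lemma 4, with $b=b^{J,R}$ and $u=C_1R^2g$. The boundary terms cancel, and we obtain
$$\nu M\le C\{\varepsilon e+R^2+H(R,8e)\}.\tag{6.7}$$
This inequality is immediate if $M\le160s^{1/2}e$. It holds for every $R\in\mathcal R$ on the event of Lemma 2, where we use $\varepsilon R\le R^2$. It also holds for $R=0$ without that event, by taking $u=0$.

**Proof of Theorem 1.** Work on the events of Lemmas 1 and 2.

For the first inequality, we may assume that $\varepsilon+R_\lambda$ is below a small constant. Choose $R\in\mathcal R$ with $R_\lambda<R\le2(\varepsilon+R_\lambda)$. Then $\psi(R)<R$. Relations (6.3), (6.6) and (6.7) give
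$$e^2\wedge e\le C(R^2+Re).$$
For small $R$ this excludes $e>1$, and it then gives $e\le CR$.

For the second inequality, we may assume that $\varepsilon+e$ is small. Choose $R\in\mathcal R$ with $8e\le R\le16(\varepsilon+e)$. Then $H(R,8e)=0$, so (6.7) gives $\nu M\le CR^2$. Since $e\le R/2$, Lemma 3 now shows that every interval $J$ satisfies
$$W_J(R/2)\le F(\hat\beta1_J)\le W_J(R)+C\omega_JR^2/\nu .$$
Thus $\psi(R/2)\le CR$. Since $\psi$ is nonincreasing, $R_\lambda\le\max(R/2,CR)$. This argument uses no upper bound on the $r_k$. $\square$

**Proof of Theorem 2.** Work on $\mathcal E$ and the event of Lemma 1. Relations (6.3) and (6.7) with $R=0$ give
$$e^2\wedge e\le C\{\varepsilon^2+\varepsilon e+H(0,8e)\}.\tag{6.8}$$
Let $V_J$ denote the variation within $J$. For $b=b^{J,R}$ we have $\|\beta_k\|_1-\|b_k\|_1\le s^{1/2}R$ on $J$. Hence
$$W_J(0)-W_J(R)\le\omega_Js^{1/2}R+\lambda\{V_J(\beta)-V_J(b)\}.\tag{6.9}$$
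Note that $|J|\le\omega_J$ and $\lambda/\omega_J\le1+\lambda/K$. Put $\theta=\lambda\varepsilon/K$.

For part 1, Lemma 5 and (6.9) give
$$H(0,R)\le C\min\{(1+\lambda)\varepsilon R,\ \varepsilon R+\theta(R+R^{1/2})\}.$$
The first bound and (6.8) imply $e\wedge1\le C(1+\lambda)\varepsilon$. If $\theta$ is small, the second bound excludes $e>1$ and gives $e^2\le C(\varepsilon^2+\varepsilon e+\theta e^{1/2})$. Hence $e\wedge1\le C(\varepsilon+\theta^{2/3})$, and this is trivial if $\theta$ is not small. The two conclusions together prove part 1.

For part 2, monotonicity gives $V_J(\beta)=\|\beta_{\max J}-\beta_{\min J}\|_1$. Therefore
$$V_J(b)\ge\|b_{\max J}-b_{\min J}\|_1\ge V_J(\beta)-2(2s)^{1/2}R.$$
So $H(0,R)\le C(\varepsilon+\theta)R$, and (6.8) gives the claim.

For part 3, the weighted versions of Lemmas 3 and 4 add $C(1+\lambda)\varepsilon e$ to the right side of (6.8). Inequality (6.9) holds with weighted variation. Each edge contributes at most $\|(\Delta b_k-\Delta\beta_k)_{B_k}\|_1\le2(2s)^{1/2}R$ to $V_J(\beta)-V_J(b)$. Thus $H(0,R)\le C(1+\lambda)\varepsilon R$, and the claim follows as before. $\square$

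**Proof of Corollary 1.** For this $\lambda$ we have $\Psi_\lambda\le2\varepsilon$, so $e\le C\varepsilon$. From $F(\hat\beta)\le F(\beta)$,
$$V(\hat\beta)-V(\beta)\le Ks^{1/2}e/\lambda\le Cs^{1/2}\min(K\varepsilon,\varepsilon^{1/2}).$$
Add the inequality of Lemma 5 with $b=\hat\beta$, $R=e$ and $J=\{1,\dots,K\}$. $\square$

**Proof of Theorem 3.** Let $\iota\in\mathbb R^{s-1}$ be the unit vector with equal positive entries. Take $x=(1,x',x'')$, built from three independent parts:

* $\zeta=\iota^Tx'$ is a random sign;
* the component of $x'$ orthogonal to $\iota$ is standard Gaussian in that subspace;
* $x''$ is standard Gaussian in $\mathbb R^{p-s}$.

Condition 2 holds with an absolute constant. By Subsection 6.1, $\mathrm{pr}(\mathcal G)\ge1-Cp^{-\gamma}$.

Let $\theta=\lambda\varepsilon/K$ and
$$m=\lceil(\theta\wedge1)^{1/3}(K-1)\rceil,\qquad\ell=mh\le1,\qquad a=\ell^2/2.$$
With $q(\tau)=\log\{\tau/(1-\tau)\}$, define
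$$\beta(\tau)=\big(q(\tau),\ a\cos\{\pi(\tau-\alpha)/\ell\}\,\iota,\ 0\big),\qquad y=x^T\beta(U),$$
where $U$ is uniform on $(0,1)$ and independent of $x$.

We first check Condition 1. Put $\phi(\tau)=x^T\beta(\tau)$. Since $q'\ge4$ and $|q''|\le(q')^2$,
$$q'/2\le\phi'\le3q'/2,\qquad|\phi''|\le(q')^2+\pi^2/2 .$$
So $\phi$ is the conditional quantile function, and it maps $(0,1)$ onto $\mathbb R$. The density $1/\phi'$ is at most $1/2$, and is at least $2\alpha(1-\alpha)/3$ at the grid quantiles. Its derivative in $y$ has absolute value $|\phi''|/(\phi')^3\le3$.

Next we bound $R_\lambda$ from below, using $J=\{1,\dots,K\}$. Let $F_0$ be the objective value of the path with intercepts $q(\tau_k)$ and zero slopes. Then $W_J(a)\le F_0$.

The cosine alternates between $1$ and $-1$ at the levels $1,1+m,1+2m,\dots$. The number of alternations is $P=\lfloor(K-1)/m\rfloor\ge1$, and $P\ge c/\ell$. Consider a path within $a/4$ of $\beta$ at every level. Its intercept contributes at least $F_0-(K+2\lambda)a/4$ to $F$. Since $\|v\|_1\ge(s-1)^{1/2}|\iota^Tv|$, its slopes contribute at least $3\lambda P(s-1)^{1/2}a/2$. Therefore
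$$W_J(a/4)-W_J(a)\ge\lambda P(s-1)^{1/2}a-Ka/4 .$$
By (6.6), $\psi(a/4)\ge c\theta/\ell-\varepsilon$.

Now $c(\theta\wedge1)^{1/3}\le\ell\le\theta^{1/3}+2/K$. So both $a$ and $\theta/\ell$ are at least $c\Psi_\lambda$. Since $\psi$ is nonincreasing,
$$R_\lambda\ge\min\{a/4,\psi(a/4)\}\ge c\Psi_\lambda-\varepsilon .$$
For large $C_0$, the second inequality of Theorem 1 proves part 1.

For part 2, choose $k$ with $\|\delta_k\|_2=e$. On $\mathcal E$, (6.2) gives
$$e^2\wedge e\le C(\varepsilon^2+\nu\|\delta_k\|_0^{1/2}e).$$
For large $C_0$, part 1 lets us absorb the term $\varepsilon^2$. Thus $\|\delta_k\|_0\ge c(e\wedge1)^2/\nu^2\ge cs(\Psi_\lambda/\varepsilon)^2$. Removing the at most $s$ coordinates in $T_k$ only changes the constant. $\square$

**Proof of Theorem 4.** Use the design of the previous proof, with $y=(1+\zeta/2)q(U)$. The errors are scaled logistic, so Condition 1 holds. We have $\beta(\tau)=q(\tau)b^*$, where $b^*=(1,\iota/2,0)$ satisfies $\|b^*\|_2\le2$ and $\|b^*\|_1\ge s^{1/2}/2$. Work on the event of Lemma 1. Part 2 of Theorem 2 gives $e\le C\varepsilon$ on $\mathcal E$.

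Let $L_k(d)=D_k(d)+A_3\nu(\|\beta_k+d\|_1-\|\beta_k\|_1)$. By (6.2), for all $d$,
$$L_k(d)\ge c(\|d\|_2^2\wedge\|d\|_2)-2A_3\varepsilon\|d\|_2-C\nu^2\ge-C\varepsilon^2 .$$

For small $\ell>0$, put $b_k=\beta\{\tau_k\vee(\alpha+\ell)\}$. This differs from $\beta_k$ at no more than $1+CK\ell$ levels. At each of them, $b_k-\beta_k$ is $s$-sparse with Euclidean norm at most $C\ell$. So (6.1) gives $L_k(b_k-\beta_k)\le C(\ell^2+\varepsilon^2)$.

Let $\check e=\max_k\|\check\beta_k-\beta_k\|_2$. Since $q'\ge4$ and the true path is monotone with common support,
$$V(b)\le V(\beta)-2s^{1/2}\ell,\qquad V(\check\beta)\ge V(\beta)-2s^{1/2}\check e .$$
Comparing the penalized objective at $\check\beta$ and at $b$, with $\lambda=K$, yields
$$2A_3K\varepsilon(\ell-\check e)\le C\{(1+K\ell)\ell^2+K\varepsilon^2\}.$$
Hence
$$\check e\ge\ell-C\{\ell^2/(K\varepsilon)+\ell^3/\varepsilon+\varepsilon\}.$$
Take $\ell$ to be a sufficiently small constant times $\varepsilon^{1/2}$. Since $K\varepsilon\ge\varepsilon^{1/2}$ and $\varepsilon$ is small, $\check e\ge c\varepsilon^{1/2}$. $\square$
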